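\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\ch}{\mathrm{CH}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ZR}{Z_{\mathrm{R}}}
\newcommand{\ZD}{Z_{\mathrm{D}}}

\begin{document}

\title{Randomized Minmax Regret with Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the randomized minmax regret model, an optimizing player commits to a distribution over the solutions of a combinatorial problem, and an adversary who sees this distribution chooses the costs. Mastin, Jaillet, and Chin proved that the worst-case expected regret can be minimized in polynomial time, under interval or discrete scenario uncertainty, whenever the nominal problem is polynomial solvable. We extend their theorem from the expectation to every convex loss of the regret. We also extend it to a class of correlated uncertainty sets built from factors with $k$ scenarios each, in which intervals have $k=2$. For each loss we give an explicit constant $\kappa_k$ and show that every larger approximation ratio is achievable in polynomial time, while every smaller ratio is NP-hard for a certain polynomial solvable nominal problem. For expected regret the constant is $1$ and the algorithm is exact. For the $L_r$ norm of the regret the constant is $k^{1-1/r}$, where the previous general guarantee was $k$. We also determine the trade-off in a hybrid problem posed by Mastin et al. Under interval uncertainty, an expected regret within $1+\epsilon$ of the optimum can be combined with a realized regret that never exceeds $1+1/\epsilon$ times that optimum, and this is best possible.
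\end{abstract}

\section{Introduction}
A solution to a combinatorial problem must often be chosen before its costs are known. If the only information is an \textit{uncertainty set} containing the cost vector, a standard way to judge the solution is by its \textit{regret}, the amount by which it costs more than the best solution in hindsight. The most studied uncertainty sets are products of intervals and lists of $k$ scenarios. For both, finding the solution with the smallest maximum regret is NP-hard for most classical problems \cite{abv09}.

Mastin, Jaillet, and Chin \cite{mjc15} showed that randomization removes this difficulty. In their game the optimizing player announces a distribution over solutions, and the adversary chooses costs without seeing the draw. Their main theorem says that the minmax \emph{expected} regret $\ZR$ and a strategy attaining it can be computed in polynomial time for every polynomial solvable nominal problem, under either type of uncertainty. The theorem controls only the mean. Already with two items, the root mean square regret of the unique optimal strategy can be arbitrarily many times larger than the maximum regret of a deterministic solution. The conclusion of \cite{mjc15} points to variance as the price of randomization, and proposes a hybrid problem in which expected regret is minimized under a cap on the realized regret.

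In this paper we extend the theorem to every convex loss $\phi$. We measure the random regret by the norm associated with $\phi$; for $\phi(t)=t^r$ this is the $L_r$ norm. Let $g(s)$ be the norm of a $0$-$1$ random variable with mean $s$, and let
\[
\kappa_k(\phi)=\sup\{g(s_1)+\cdots+g(s_k) \mid s_j>0,\ s_1+\cdots+s_k=1\}.
\]
For any constant $\kappa>\kappa_k(\phi)$, we compute in polynomial time a strategy whose regret has norm at most $\kappa\ZR$ under every cost vector. Here $k$ is the number of scenarios, and $k=2$ for intervals. No strategy can guarantee a norm below $\ZR$, so this is a $\kappa$-approximation. For the $L_r$ norm we attain $\kappa_k=k^{1-1/r}$ exactly, and $r=1$ is the theorem of \cite{mjc15}. For the hybrid problem we attain expected regret $\alpha\ZR$ together with a cap $\beta\ZR$ whenever $\alpha\le\beta$ and $1/\alpha+(k-1)/\beta\le1$.

These results hold for a wider class of uncertainty sets, which we call \textit{factored}. The cost vector is a sum of factors, each with $k$ scenarios of its own. All but a constant number of factors must be local, meaning that no solution uses two of the items they affect. An assignment problem may thus have one factor for each row, one for each column, interval noise on every entry, and a global scenario on top. Expected regret can still be minimized exactly, and the approximation ratios do not depend on the number of factors.

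The central observation is that an optimal strategy for expected regret already contains all the solutions that are needed, and only their probabilities must change. We bound the regret of each of these solutions by a sum of nonnegative terms, one for each factor, whose averages add up to $\ZR$. A linear program then chooses the new probabilities, and its dual can be bounded one factor at a time.

One may ask whether using other solutions would give better ratios. In general it does not. We construct a polynomial solvable nominal problem for which every ratio below $\kappa_k(\phi)$, and every improvement of the hybrid trade-off, is NP-hard. In particular, unless $\mathrm{P}=\mathrm{NP}$, the linear loss is the only one that can be minimized exactly for all polynomial solvable nominal problems.

After a review of related work, Section \ref{sec:def} sets up the model. Section \ref{sec:exp} treats expected regret under factored uncertainty, and Section \ref{sec:loss} proves the main theorem. Section \ref{sec:mom} gives closed-form strategies for moments and for the hybrid problem. Section \ref{sec:hard} proves the matching hardness results, and Section \ref{sec:conc} concludes.

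\subsection{Related Work}
The closest work is that of Mastin et al.~\cite{mjc15}. Section \ref{sec:exp} follows their approach of optimizing over marginal probabilities with the ellipsoid method, and adds a separation oracle for factored sets. Gilbert and Spanjaard \cite{gs17} solved the interval game with a double oracle method and used its value in branch and bound. Kawase and Sumita \cite{ks19} gave exact and approximate algorithms for randomized strategies under the maxmin objective. These papers all evaluate a strategy by its expectation. Our local factors resemble the rectangular uncertainty sets of robust dynamic programming \cite{iyengar05}, except that they may overlap.

For deterministic minmax regret, midpoint costs give a $2$-approximation under interval uncertainty \cite{kz06}, and mean costs give a $k$-approximation under scenario uncertainty \cite{abv09}. Mastin et al.\ showed that these solutions have regret at most $2\ZR$ and $k\ZR$, so the same ratios hold for every loss. To our knowledge, they were the best guarantees for the $L_r$ norm with $r>1$ that apply to all polynomial solvable nominal problems. Better deterministic ratios are known when the nominal problem has more structure \cite{cg16}. Kasperski and Zieli\'nski \cite{kz26} recently proved lower bounds for specific deterministic interval problems, including $4/3$ for assignment under the Unique Games Conjecture.

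Delage, Kuhn, and Wiesemann \cite{dkw19} studied when randomization can help a risk-averse decision maker, and Delage and Saif \cite{ds22} bounded its value in mixed-integer distributionally robust problems. Risk measures of the regret have been considered when the costs, rather than the solution, are random \cite{nst14,bitar24}. The tail risk created by an algorithm's own random choices has been studied for ski rental \cite{dilmv24}.

Two of our techniques have earlier sources. The strategy of Section \ref{sec:mom} is a weighted form of the filtering method of Lin and Vitter \cite{lv92}. In Section \ref{sec:hard}, the idea of hiding a good solution in a list-decodable code is due to Dobzinski and Vondr\'ak \cite{dv12}, who used it for submodular optimization.

\section{Definitions}
\label{sec:def}
Let $E$ be a set of $n$ items, and let $\mc{X}\subseteq\{0,1\}^E$ be a nonempty set of solutions with a description of size $m$. We write $[k]=\{1,\ldots,k\}$, $t^+=\max\{t,0\}$, and $\one_e$ for the unit vector of item $e$. The \textit{nominal problem} and the regret are
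\[
F^*(c):=\min_{x\in\mc{X}}c\cdot x,\qquad R(x,c):=c\cdot x-F^*(c).
\]
All input numbers are rational, and running times are measured in $n$, $m$, and the encoding length of the remaining data. The nominal problem is \textit{polynomial solvable} if an optimal solution can be found in polynomial time for every $c$. When the uncertainty set $\mc{C}$ is nonnegative, we require this only for nonnegative $c$, so that shortest paths and minimum cuts are included.

A \textit{strategy} is a distribution $y=(y_x)$ on $\mc{X}$, given as a list of solutions and probabilities. We write $R_y(c)$ for the random variable $R(x,c)$ with $x$ drawn from $y$. The deterministic and randomized minmax regret values are
\[
\ZD:=\min_{x\in\mc{X}}\max_{c\in\mc{C}}R(x,c),\qquad \ZR:=\min_y\max_{c\in\mc{C}}\E R_y(c).
\]

A \textit{loss} is a convex, lower semicontinuous function $\phi:[0,\infty)\to[0,\infty]$, normalized so that $\phi(0)=0$ and $\phi(1)=1$. It is nondecreasing and satisfies $\phi(t)\ge t$ for $t\ge1$. The value $\infty$ expresses a hard cap. For a nonnegative random variable $V$ with finitely many values, the associated (Luxemburg) norm is
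\[
\|V\|_\phi:=\inf\{\lambda>0\mid \E\phi(V/\lambda)\le1\}.
\]
For $\lambda>0$, we have $\|V\|_\phi\le\lambda$ if and only if $\E\phi(V/\lambda)\le1$. The \textit{randomized minmax regret problem with loss $\phi$} is
\[
Z_\phi:=\inf_y\max_{c\in\mc{C}}\|R_y(c)\|_\phi .
\]
Jensen's inequality and the normalization give $\E V\le\|V\|_\phi\le\max V$. Hence $\ZR\le Z_\phi\le\ZD$.

For $s\in(0,1]$ and $k\ge2$, define
\begin{equation}
g(s):=\inf\{\lambda>0\mid s\,\phi(1/\lambda)\le1\},\qquad
\kappa_k(\phi):=\sup\Big\{\sum_{j=1}^k g(s_j)\;\Big|\; s_j>0,\ \sum_{j=1}^k s_j=1\Big\}.
\end{equation}
The function $g$ is nondecreasing, and
\begin{equation}
\label{gfacts}
s\le g(s)\le1,\qquad \phi(1/g(s))\le1/s,\qquad g(\mu s)\le\mu g(s)\quad\text{for }1\le\mu\le1/s.
\end{equation}
The last inequality follows from $\phi(t/\mu)\le\phi(t)/\mu$. Thus $1\le\kappa_k(\phi)\le k$. The value $1$ occurs only if $g(s)=s$ for all $s$. In that case $\phi(t)=t$ for $t\ge1$, and by convexity for all $t$. For $\phi(t)=t^r$ we have $g(s)=s^{1/r}$ and $\kappa_k(\phi)=k^{1-1/r}$.

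Under \textit{factored uncertainty} there are $B$ factors. Factor $b$ has scenarios $c^{b1},\ldots,c^{bk}\in\R^E$, with repetitions allowed, and
\[
\mc{C}=\Big\{\sum_{b=1}^B c^{bj_b}\;\Big|\; j_1,\ldots,j_B\in[k]\Big\}.
\]
Since $\E\phi(R_y(c)/\lambda)$ is convex in $c$, replacing $\mc{C}$ by its convex hull changes none of the maxima above. Let $E_b$ be the set of items on which some scenario of factor $b$ is nonzero. The factor is \textit{local} if every solution contains at most one item of $E_b$. Examples of such sets are a row or a column of an assignment problem, and the arcs entering, or the arcs leaving, a node in a path problem. The sets $E_b$ may overlap. The input marks a collection of factors that are local, and we call the others \textit{global}. Let $K$ be the number of joint scenario choices for the global factors.

Discrete scenario uncertainty is the case of a single global factor, so $K=k$. Interval uncertainty has one local factor $\{c_e^-\one_e,\,c_e^+\one_e\}$ for each item, so $k=2$ and $K=1$. In Sections \ref{sec:exp}--\ref{sec:mom} the uncertainty is factored, and polynomial time includes polynomial dependence on $K$.

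\section{Expected Regret}
\label{sec:exp}
The expected regret of a strategy depends only on its marginal vector $p=\sum_x y_x x$. Its maximum over $\mc{C}$ is
\[
G(p):=\max_{c\in\mc{C}}\big(c\cdot p-F^*(c)\big)=\max_{c\in\mc{C}}\max_{x\in\mc{X}}c\cdot(p-x).
\]
Although $\mc{C}$ may have $k^B$ elements, $K$ nominal problems suffice to evaluate $G$. Let $\mc{C}_0$ be the set of sums of scenarios of the global factors, with $\mc{C}_0=\{0\}$ if there are none. Define
\[
H_b(v):=\max_{j\in[k]}c^{bj}\cdot v,\qquad d_e(p):=\sum_{b\text{ local}}\big(H_b(p)-H_b(p-\one_e)\big),\quad e\in E.
\]

\begin{lma}
\label{lem:sep}
For every $p\in\R^E$,
\[
G(p)=\sum_{b\ \mathrm{local}}H_b(p)+\max_{c^0\in\mc{C}_0}\big(c^0\cdot p-F^*(c^0+d(p))\big).
\]
If $\mc{C}$ is nonnegative, then so are the vectors $c^0+d(p)$.
\end{lma}
\begin{proof}
The factors are chosen independently, so for each $x\in\mc{X}$,
\[
\max_{c\in\mc{C}}c\cdot(p-x)=\max_{c^0\in\mc{C}_0}c^0\cdot(p-x)+\sum_{b\text{ local}}H_b(p-x).
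\]
The function $H_b$ depends only on the coordinates in $E_b$. If $b$ is local, the restriction of $x$ to $E_b$ is zero or a unit vector. In either case,
\[
H_b(p-x)=H_b(p)-\sum_{e\in E}x_e\big(H_b(p)-H_b(p-\one_e)\big).
\]
Substituting and maximizing over $x$ gives the formula. Finally, $H_b(p-\one_e)\le H_b(p)-\min_j c^{bj}_e$, so $c^0_e+d_e(p)\ge\min_{c\in\mc{C}}c_e$.
\end{proof}

We use two results of Gr\"otschel, Lov\'asz, and Schrijver \cite[Chapter 6]{gls88} for rational polyhedra whose defining inequalities each have polynomial encoding length. First, linear optimization and separation are polynomial time equivalent. Second, given either oracle for a polytope in $\R^n$, a rational point of the polytope can be written in polynomial time as a convex combination of at most $n+1$ vertices.

\begin{thm}
\label{thm:exp}
For factored uncertainty, if the nominal problem is polynomial solvable, then $\ZR$ and a strategy attaining it with at most $n+1$ solutions can be computed in polynomial time.
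\end{thm}
\begin{proof}
With $\ch$ denoting the convex hull, $\ZR$ is the value of the linear program
\begin{alignat}{2}
\min\quad&\zeta\nonumber\\
\mathrm{s.t.}\quad&c\cdot(p-x)\le\zeta,\qquad&&\forall c\in\mc{C},\ x\in\mc{X},\label{c1}\\
&p\in\ch(\mc{X}).\label{c2}
\end{alignat}
Lemma \ref{lem:sep} gives a maximizing pair $c^0,x$ for $G(p)$. Adding to $c^0$ the scenarios that attain $H_b(p-x)$ gives a most violated constraint \eqref{c1}. The nominal solver gives separation for \eqref{c2}. We can therefore find an optimal $p$ and decompose it into at most $n+1$ solutions.

Suppose that $\mc{C}$ is nonnegative and the solver accepts only nonnegative costs. Lemma \ref{lem:sep} still separates \eqref{c1}. In \eqref{c2}, replace $\mc{X}$ by the set $\mc{X}'$ of $0$-$1$ vectors that dominate a solution. To minimize $c$ over $\mc{X}'$, solve the nominal problem with costs $\max\{c_e,0\}$ and add all items of negative cost. Each $x'\in\mc{X}'$ in the final decomposition is then replaced by a solution $x\le x'$, found using the costs $1-x'_e$. Since $G$ is nondecreasing, the resulting strategy is optimal.
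\end{proof}

\section{Convex Losses}
\label{sec:loss}
Let $z$ be the strategy of Theorem \ref{thm:exp}. Let $X$ be its support and $p$ its marginal vector, and abbreviate $Z=\ZR$. If $Z=0$, then every solution in $X$ has zero regret for all costs, and $z$ satisfies all the guarantees below. We therefore assume $Z>0$ in this section and the next. We first give a linear program with which the optimizing player chooses new probabilities on $X$. We then bound its value from the adversary's side.

\subsection{Optimizing Player}
We begin by dividing the regret among the factors. For $x\in X$, $b\in[B]$, and $j\in[k]$, define
\[
a_{xbj}:=c^{bj}\cdot(x-p)-\min_{i\in[k]}c^{bi}\cdot(x-p).
\]
The remainder is assigned to a dummy factor $b=0$ with $k$ identical scenarios:
\[
a_{x0j}:=Z+\sum_{b=1}^B\min_{i\in[k]}c^{bi}\cdot(x-p).
\]
From now on, $b$ ranges over $0,\ldots,B$ unless stated otherwise.

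\begin{lma}
\label{lem:dec}
The numbers $a_{xbj}$ are nonnegative and have the following properties.
\begin{enumerate}
\item[(a)] If $c=\sum_{b=1}^Bc^{bj_b}$ and $j_0\in[k]$, then $R(x,c)\le\sum_b a_{xbj_b}$ for all $x\in X$.
\item[(b)] The average $v_b:=\sum_{x\in X}z_xa_{xbj}$ does not depend on $j$, and $\sum_bv_b=Z$.
\end{enumerate}
\end{lma}
\begin{proof}
Since $Z\ge c\cdot p-F^*(c)$, we have
\begin{equation}
\label{ident}
\sum_ba_{xbj_b}=Z+c\cdot(x-p)\ge c\cdot x-F^*(c)=R(x,c),
\end{equation}
which is (a). Nonnegativity is clear for $b\ge1$. Choosing $j_1,\ldots,j_B$ so that $a_{xbj_b}=0$ for all $b\ge1$, we get $a_{x0j}\ge R(x,c)\ge0$. Next, $\sum_xz_x(x-p)=0$, so the only term of $a_{xbj}$ that depends on $j$ averages to zero. Averaging the equality in \eqref{ident} gives $\sum_bv_b=Z$.
\end{proof}

Suppose for now that $\phi$ is \textit{polyhedral}. This means that $\phi(t)=\max_i(\sigma_it-\gamma_i)$ for $0\le t\le L$ and $\phi(t)=\infty$ for $t>L$, with finitely many rational $\sigma_i,\gamma_i$ and with $L$ rational or infinite. Since $\phi(0)=0$, all $\gamma_i$ are nonnegative. Define the cone
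\[
\Gamma:=\{(f,u,h)\in\R^3_+\mid h\ge\sigma_iu-\gamma_if\text{ for all }i,\ \ u\le Lf\},
\]
omitting the last condition if $L=\infty$. This cone is closed under addition and under increasing $f$. For $f>0$ and $u\ge0$, it contains $(f,u,h)$ if and only if $h\ge f\phi(u/f)$.

For a rational target $\lambda>0$, consider the following linear program in the variables $y_x$, $f_{xbj}$, $h_{xbj}$, and $\eta_b$:
\begin{alignat}{2}
\min\quad&\sum_b\eta_b\label{lp0}\\
\mathrm{s.t.}\quad&\sum_{x\in X}h_{xbj}\le\eta_b,\qquad&&\forall b,j,\label{lp1}\\
&(f_{xbj},\ y_xa_{xbj}/\lambda,\ h_{xbj})\in\Gamma,\qquad&&\forall x,b,j,\label{lp2}\\
&\sum_{b,j}f_{xbj}\le y_x,\qquad&&\forall x,\label{lp3}\\
&\sum_{x\in X}y_x=1,\quad y\ge0.\label{lp4}
\end{alignat}
The program has polynomial size. It splits the probability of each solution among the pairs $(b,j)$, and $h_{xbj}$ is the loss charged to solution $x$ when factor $b$ takes scenario $j$.

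\begin{lma}
\label{lem:primal}
If a feasible solution of \eqref{lp0}--\eqref{lp4} has objective value at most $1$, then $\|R_y(c)\|_\phi\le\lambda$ for all $c\in\mc{C}$.
\end{lma}
\begin{proof}
Let $c=\sum_{b=1}^Bc^{bj_b}$ and $j_0=1$, and fix $x$ with $y_x>0$. Add the triples \eqref{lp2} over the pairs $(b,j_b)$. The sum lies in $\Gamma$, and its first coordinate is at most $y_x$ by \eqref{lp3}. Increasing that coordinate to $y_x$ and using Lemma \ref{lem:dec}(a), we obtain
\[
y_x\,\phi\big(R(x,c)/\lambda\big)\le y_x\,\phi\Big(\sum_ba_{xbj_b}/\lambda\Big)\le\sum_bh_{xbj_b}.
\]
Summing over $x$, and using $h\ge0$ and \eqref{lp1}, gives $\E\phi(R_y(c)/\lambda)\le\sum_b\eta_b\le1$.
\end{proof}

\subsection{Adversary}
Attach multipliers $w_{bj}\ge0$ to the constraints \eqref{lp1}. Since $\eta_b$ is free, they must satisfy $\sum_jw_{bj}=1$ for each $b$. They therefore describe an adversary who picks a distribution over the scenarios of each factor. The value of this choice is
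\[
\Lambda(w):=\min\Big\{\sum_{x,b,j}w_{bj}h_{xbj}\;\Big|\;(y,f,h)\text{ satisfies \eqref{lp2}--\eqref{lp4}}\Big\}.
\]
The next proof answers any such adversary with a single solution from $X$.

\begin{lma}
\label{lem:dual}
If $\lambda\ge\kappa_k(\phi)Z$, then \eqref{lp0}--\eqref{lp4} is feasible and its optimal value is at most $1$.
\end{lma}
\begin{proof}
First let all $w_{bj}$ be positive. By Lemma \ref{lem:dec}(b),
\[
\sum_{x\in X}z_x\sum_{b,j}a_{xbj}\,g(w_{bj})=\sum_bv_b\sum_jg(w_{bj})\le\kappa_k(\phi)Z\le\lambda.
\]
Hence some $\hat x\in X$ satisfies $\sum_{b,j}a_{\hat xbj}\,g(w_{bj})\le\lambda$. Set
\[
y_{\hat x}=1,\qquad f_{\hat xbj}=\frac{a_{\hat xbj}\,g(w_{bj})}{\lambda},\qquad h_{\hat xbj}=\frac{f_{\hat xbj}}{w_{bj}},
\]
and set the variables of all other solutions to zero. Then \eqref{lp3} and \eqref{lp4} hold. Each triple in \eqref{lp2} is a nonnegative multiple of $(1,\,1/g(w_{bj}),\,1/w_{bj})$, which lies in $\Gamma$ by \eqref{gfacts}. Therefore $\Lambda(w)\le\sum_{b,j}f_{\hat xbj}\le1$.

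For general $w$, let $w'_{bj}=(1-\epsilon)w_{bj}+\epsilon/k$ with $0<\epsilon<1$. Since $h\ge0$, we have $(1-\epsilon)\Lambda(w)\le\Lambda(w')\le1$, and letting $\epsilon\to0$ gives $\Lambda(w)\le1$. The construction above also shows that the program is feasible, and its objective is nonnegative. By linear programming duality, its value is $\max_w\Lambda(w)\le1$.
\end{proof}

\subsection{Primal-Dual Approximation}
The last two lemmas combine to give the main theorem.

\begin{thm}
\label{thm:main}
Fix a loss $\phi$, an integer $k\ge2$, and a constant $\kappa>\kappa_k(\phi)$. For factored uncertainty, if the nominal problem is polynomial solvable, then a strategy $y$ with at most $n+1$ solutions and
\[
\max_{c\in\mc{C}}\|R_y(c)\|_\phi\le\kappa\ZR\le\kappa Z_\phi
\]
can be computed in polynomial time. If $\phi$ is polyhedral, the same holds for every rational $\kappa\ge\kappa_k(\phi)$, and $\phi$, $k$, and $\kappa$ may be part of the input.
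\end{thm}
\begin{proof}
For polyhedral $\phi$, compute $z$ by Theorem \ref{thm:exp} and solve \eqref{lp0}--\eqref{lp4} with $\lambda=\kappa Z$. Lemmas \ref{lem:primal} and \ref{lem:dual} give the guarantee.

We replace a general loss by a fixed polyhedral one. Take an integer $N\ge2$. For $i\in[N]$ choose a rational $t_i$ with
\[
\frac{1-1/N}{g(i/N)}\le t_i\le\frac1{g(i/N)},
\]
and take $t_N=1$. By \eqref{gfacts}, the points $(t_i,N/i)$ lie in the epigraph of $\phi$. Let $\psi$ be the lower convex hull of these points and $(0,0)$, with $\psi=\infty$ beyond the largest $t_i$. Then $\psi\ge\phi$, $\psi(0)=0$, and $\psi(1)=1$. So $\psi$ is a polyhedral loss with $\|\cdot\|_\phi\le\|\cdot\|_\psi$, and its function $g_\psi$ satisfies $g_\psi(i/N)\le1/t_i$.

Given positive $s_1,\ldots,s_k$ with sum $1$, round each $s_j$ up to a multiple $\bar s_j$ of $1/N$. Then $\mu:=\sum_j\bar s_j$ lies in $[1,1+k/N]$, and \eqref{gfacts} gives
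\[
\sum_jg_\psi(s_j)\le\frac{\sum_jg(\bar s_j)}{1-1/N}\le\frac{\mu\sum_jg(\bar s_j/\mu)}{1-1/N}\le\frac{N+k}{N-1}\,\kappa_k(\phi).
\]
For large $N$ we thus have $\kappa_k(\psi)<\kappa$. We apply the polyhedral case to $\psi$, with a rational ratio between these two numbers.
\end{proof}

\begin{coro}
\label{cor:gap}
For factored uncertainty and every loss, $\ZR\le Z_\phi\le\kappa_k(\phi)\ZR$.
\end{coro}

\noindent A weighted version of the examples in \cite{mjc15} shows that the constant is tight for every loss. Let $\rho_1,\ldots,\rho_k$ be positive with sum $1$. One of $k$ items must be selected, and item $j$ costs $1/\rho_j$ in scenario $j$ and zero otherwise. For $k=2$, the intervals $[0,1/\rho_j]$ give the same game. Here $\ZR=1$, attained only by $y=\rho$. Given positive $s_j$ with sum $1$, take $\rho_j=g(s_j)/\sum_ig(s_i)$. Every strategy has $y_j\ge s_j$ for some $j$, so $Z_\phi\ge g(s_j)/\rho_j=\sum_ig(s_i)$.

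The same example shows that changing the probabilities is necessary. For $\rho=(1-\epsilon,\epsilon)$, the strategy $y=\rho$ has $L_r$ regret $\epsilon^{1/r-1}$ in the second scenario, whereas $\ZD\le1/(1-\epsilon)$.

Theorem \ref{thm:main} can also control all convex losses with one strategy. Let $V$ be a nonnegative random variable with $\E V>0$, given by finitely many rational values and probabilities. Let
\[
T(s):=\min_{\tau\ge0}\big(\tau+\E(V-\tau)^+/s\big)
\]
be the mean of its upper $s$-tail, or conditional value-at-risk \cite{ru02}.

\begin{coro}
\label{cor:dom}
Suppose that the nominal problem is polynomial solvable, and that $\ZR\sum_{j=1}^k1/T(s_j)\le1$ for all positive $s_1,\ldots,s_k$ with sum $1$. Then one can compute in polynomial time a strategy $y$ such that $\E u(R_y(c))\le\E u(V)$ for all $c\in\mc{C}$ and all nondecreasing convex $u:[0,\infty)\to\R$.
\end{coro}
\begin{proof}
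Let $\bar v=\max V$, and let $\mc{T}$ consist of $0$ and the values of $V$ below $\bar v$. Define
\[
\psi(t)=\max_{\tau\in\mc{T}}\frac{t-\tau}{\E(V-\tau)^+}\quad\text{for }0\le t\le\bar v,\qquad\psi(t)=\infty\quad\text{for }t>\bar v.
\]
Then $\psi\ge0$, $\psi(0)=0$, and $\psi(\E V)=1$, so $\phi(t)=\psi(t\,\E V)$ is a polyhedral loss. The minimum defining $T(s)$ is attained in $\mc{T}\cup\{\bar v\}$, so $s\psi(t)\le1$ if and only if $t\le T(s)$. Hence $g(s)=\E V/T(s)$, and the hypothesis says that $\kappa_k(\phi)\ZR\le\E V$.

Theorem \ref{thm:main} with $\kappa=\E V/\ZR$ gives $\E\psi(R_y(c))\le1$. It follows that $R_y(c)\le\bar v$, and that $\E(R_y(c)-\tau)^+\le\E(V-\tau)^+$ for $\tau\in\mc{T}\cup\{\bar v\}$. Between consecutive points of this set, the left side is convex in $\tau$ and the right side is linear. So the inequality holds for all $\tau\ge0$. On any finite set, $u$ agrees with a constant plus a nonnegative combination of the functions $(t-\tau)^+$, which completes the proof.
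\end{proof}

\noindent This condition on $V$ and $\ZR$ cannot be weakened. If it fails at $s$, take the example above with $\rho_j$ proportional to $1/T(s_j)$, and scale its costs to the given value of $\ZR$. For every strategy there is then a scenario $j$ in which the regret exceeds $T(s_j)$ with probability at least $s_j$. This violates the conclusion for $u(t)=(t-\tau)^+$, where $\tau$ attains $T(s_j)$.

\section{Moments and Regret Caps}
\label{sec:mom}
For moments and for the hybrid problem, the new probabilities have a closed form. Let $M_x:=\sum_b\max_ja_{xbj}$ for $x\in X$. By Lemma \ref{lem:dec},
\begin{equation}
\label{mbound}
R(x,c)\le M_x\quad\text{for all }c\in\mc{C},\qquad\qquad\sum_{x\in X}z_xM_x\le\sum_bkv_b=kZ.
\end{equation}
For a parameter $\theta\in[0,1/k)$, define
\begin{equation}
\label{filter}
y_x:=\frac{z_x(Z-\theta M_x)^+}{W},\qquad W:=\sum_{x\in X}z_x(Z-\theta M_x)^+.
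\end{equation}
By \eqref{mbound}, $W\ge(1-k\theta)Z>0$.

\begin{lma}
\label{lem:filter}
For every $c\in\mc{C}$, the strategy \eqref{filter} satisfies $\theta R_y(c)<Z$ with probability one, and
\[
\E\,\frac{R_y(c)}{Z-\theta R_y(c)}\le\frac1{1-k\theta}.
\]
\end{lma}
\begin{proof}
If $y_x>0$, then $Z-\theta R(x,c)\ge Z-\theta M_x>0$. The expectation is therefore at most $\sum_xz_xR(x,c)/W\le Z/W$.
\end{proof}

\begin{thm}
\label{thm:closed}
For factored uncertainty, if the nominal problem is polynomial solvable, then each of the following can be computed in polynomial time.
\begin{enumerate}
\item[(a)] For rational $r\ge1$, a strategy with $(\E R_y(c)^r)^{1/r}\le k^{1-1/r}\ZR$ for all $c\in\mc{C}$.
\item[(b)] For rational $1\le\alpha\le\beta$ with $1/\alpha+(k-1)/\beta\le1$, a strategy such that, for all $c\in\mc{C}$, $\E R_y(c)\le\alpha\ZR$ and $R_y(c)\le\beta\ZR$ with probability one.
\end{enumerate}
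\end{thm}
\begin{proof}
For (a), the case $r=1$ is Theorem \ref{thm:exp}. For $r>1$ take $\theta=(r-1)/(kr)$, so that $1-k\theta=1/r$. The function $t^{r-1}(Z-\theta t)$ is maximized over $t\ge0$ at $t=kZ$, where it equals $k^{r-1}Z^r/r$. Hence, for $0\le t<Z/\theta$,
\[
t^r\le\frac{k^{r-1}Z^r}{r}\cdot\frac{t}{Z-\theta t}.
\]
Lemma \ref{lem:filter} now gives $\E R_y(c)^r\le k^{r-1}Z^r$.

For (b), the hypotheses imply $\beta\ge k$. If $\beta=k$, then $\alpha=k$, and by \eqref{mbound} we may play a single solution with $M_x\le kZ$. Otherwise take $\theta=1/\beta$. Lemma \ref{lem:filter} gives $R_y(c)<\beta Z$. The function $t/(Z-\theta t)$ is convex on $[0,Z/\theta)$, so the mean $\mu=\E R_y(c)$ satisfies $\mu/(Z-\theta\mu)\le1/(1-k\theta)$. This rearranges to $\mu\le Z/(1-(k-1)\theta)\le\alpha Z$.
\end{proof}

Under interval uncertainty, part (b) gives the pairs $(\alpha,\beta)=(1+\epsilon,\,1+1/\epsilon)$ for $0<\epsilon\le1$. The single choice $\theta=1/4$ gives mean regret at most $\frac43\ZR$, root mean square regret at most $\sqrt2\,\ZR$, and realized regret below $4\ZR$.

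In the hybrid problem of \cite{mjc15}, a cap $L$ on the realized regret is given. If the cap is feasible, then both $L$ and the optimal expected regret are at least $\ZR$. Part (b) therefore approximates the optimum within $\alpha$ while exceeding the cap by a factor of at most $\beta$. If $L\ge k\ZR$, taking $\beta=L/\ZR$ respects the cap and gives the ratio $L/(L-(k-1)\ZR)$.

\section{Hardness of Approximation}
\label{sec:hard}
The example after Corollary \ref{cor:gap} limits only those guarantees that are stated relative to $\ZR$. In this section we show that our ratios cannot be improved relative to $Z_\phi$, or even relative to the larger value $\ZD$. We take many copies of that example and add solutions that mix the $k$ items across the copies in the proportions $\rho$. Such solutions have small regret. They will be NP-hard to find, although linear optimization remains easy.

We call the nominal problem \textit{coded coloring}. An instance consists of an integer $k\ge2$, a Boolean formula $\Psi$ in $\ell\ge1$ variables, a power of two $q$ written in unary, a map $\pi:\F_q\to[k]$, and a number $\delta$ whose inverse is a power of two. With $\rho_j:=|\pi^{-1}(j)|/q$ and $\rho_{\min}:=\min_j\rho_j$, we require
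\begin{equation}
\label{params}
\delta\le\rho_{\min},\qquad q\ge16\,\ell\,\delta^{-7}.
\end{equation}
There are $N=q^3$ \textit{positions} $i=(\xi,\mu,\nu)\in\F_q^3$, and $\delta N$ is an integer. The items are the pairs $(i,j)$ with $j\in[k]$. A coloring $\chi:\F_q^3\to[k]$ selects the items $(i,\chi(i))$. Two kinds of colorings are feasible.
\begin{itemize}
\item A \textit{plain} coloring with \textit{base} $j$ has color $j$ at all but at most $\delta N$ positions.
\item A \textit{coded} coloring has the form $\chi_P(\xi,\mu,\nu)=\pi(\mu P(\xi)+\nu)$. Here $P$ is a polynomial over $\F_q$ of degree less than $\ell$, whose coefficients lie in $\{0,1\}$ and form a satisfying assignment of $\Psi$.
\end{itemize}
If $v\ne v'$ and $(\mu,\nu)$ is uniform, then $(\mu v+\nu,\mu v'+\nu)$ is uniform on $\F_q^2$. So the colors $\pi(\mu v+\nu)$ and $\pi(\mu v'+\nu)$ are independent, each with distribution $\rho$.

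We use the list decoding theorem of Guruswami and Sudan \cite{gs99} in the following form. Given a set $Q\subseteq\F_q^2$, whose points may share first coordinates, one can list all polynomials of degree at most $\ell$ whose graphs contain more than $\sqrt{\ell|Q|}$ points of $Q$. The algorithm is deterministic and runs in time polynomial in $q$ and $\ell$.

\begin{lma}
\label{lem:nominal}
Coded coloring is polynomial solvable for arbitrary rational costs.
\end{lma}
\begin{proof}
Given costs $c(i,j)$, let $u(i,j)=\sum_{j'}\rho_{j'}c(i,j')-c(i,j)$. Minimizing the cost is the same as maximizing $u(\chi):=\sum_iu(i,\chi(i))$. We have $\sum_j\rho_ju(i,j)=0$, and hence $m_i:=\max_ju(i,j)\ge0$.

The best plain coloring with base $j$ uses the best color at the $\delta N$ positions with the largest $m_i-u(i,j)$. So we can compute the best value $U$ of a plain coloring. Let $D$ be a set of $\delta N$ positions with the largest $m_i$, and let $\tau=\min_{i\in D}m_i$. Using the best colors on $D$ and color $j$ elsewhere gives a plain coloring. Averaging over $j$ with weights $\rho_j$ shows that
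\[
U\ge\sum_{i\in D}m_i.
\]
If $\tau=0$, the right side equals $\sum_im_i$, and a plain coloring is optimal.

Otherwise let $\bar u(i,j)=u(i,j)/\max\{m_i,\tau\}$. Then $\bar u\le1$ and $\sum_j\rho_j\bar u(i,j)=0$, so $|\bar u|\le1/\delta$. The difference $u(i,j)-\tau\bar u(i,j)$ is zero for $i\notin D$ and at most $m_i-\tau$ for $i\in D$. Every coloring therefore satisfies
\[
u(\chi)\le U+\tau\big(\bar u(\chi)-\delta N\big).
\]
It remains to list the coded colorings with $\bar u(\chi_P)>\delta N$.

For $\xi,v\in\F_q$ define
\[
A(\xi,v):=\E_{\mu,\nu}\,\bar u\big((\xi,\mu,\nu),\pi(\mu v+\nu)\big),\qquad Q:=\{(\xi,v)\mid A(\xi,v)\ge\delta/2\}.
\]
If $\bar u(\chi_P)>\delta N$, then the average of $A(\xi,P(\xi))$ over $\xi$ exceeds $\delta$. Since $A\le1$, the graph of $P$ then contains more than $\delta q/2$ points of $Q$.

To bound $|Q|$, fix $\xi$. Give the real functions of $(\mu,\nu,j)$ the inner product $\langle f,f'\rangle=\E_{\mu,\nu}\sum_j\rho_jf(\mu,\nu,j)f'(\mu,\nu,j)$, and let
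\[
e_v(\mu,\nu,j):=\frac{\one[\pi(\mu v+\nu)=j]}{\rho_j}-1.
\]
Then $\langle e_v,e_v\rangle=k-1$. For $v\ne v'$, independence of the colors gives $\langle e_v,e_{v'}\rangle=\sum_j\rho_j^2/\rho_j-1=0$. Moreover, $A(\xi,v)$ is the inner product of $e_v$ with the function $\bar u((\xi,\mu,\nu),j)$, which has norm at most $1/\delta$. Bessel's inequality and $k\le1/\delta$ give
\[
\sum_{v\in\F_q}A(\xi,v)^2\le(k-1)\delta^{-2}\le\delta^{-3}.
\]
Thus $|Q|\le4q\delta^{-5}$, and \eqref{params} yields $\sqrt{\ell|Q|}\le\delta q/2$.

List decoding now returns every polynomial $P$ whose coloring has value above $U$. We discard the listed polynomials that do not encode satisfying assignments, and compare the remaining colorings with the best plain coloring.
\end{proof}

We next describe the uncertainty. In scenario $c^j$, each item $(i,j)$ costs $1/(\rho_jN)$ and all other items cost zero. The \textit{scenario instance} has $\mc{C}=\{c^1,\ldots,c^k\}$. For $k=2$, the \textit{interval instance} gives item $(i,j)$ the interval $[0,1/(\rho_jN)]$, so its uncertainty set contains $c^1$ and $c^2$.

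\begin{lma}
\label{lem:gap}
In both instances, a plain coloring with base $j$ has regret at least $(1-\delta)/\rho_j$ under $c^j$. If $\Psi$ is satisfiable, then $\ZD\le1+\delta/\rho_{\min}$.
\end{lma}
\begin{proof}
A constant coloring with a color other than $j$ shows that $F^*(c^j)=0$, which gives the first claim. If $\Psi$ is satisfiable, take a coded coloring $\chi_P$. It uses color $j$ exactly $\rho_jN$ times, so its regret under each $c^j$ is $1$. This settles the scenario instance.

In the interval instance, the largest possible excess of the cost of $\chi_P$ over the cost of a coloring $\chi$ is
\[
\Delta(\chi)=\sum_{i:\ \chi_P(i)\ne\chi(i)}\frac1{\rho_{\chi_P(i)}N}.
\]
This equals $1$ if $\chi$ is constant, so it is at most $1+\delta/\rho_{\min}$ if $\chi$ is plain. Now let $\chi=\chi_{P'}$ be coded. A value $\xi$ with $P(\xi)=P'(\xi)$ contributes nothing. For any other $\xi$ the two colors are independent, and the contribution is
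\[
\frac1q\Big(\frac{\rho_1\rho_2}{\rho_1}+\frac{\rho_2\rho_1}{\rho_2}\Big)=\frac1q.
\]
Hence $\Delta(\chi_{P'})\le1$.
\end{proof}

\begin{thm}
\label{thm:hard}
Consider coded coloring under discrete scenario uncertainty with a fixed number $k\ge2$ of scenarios, or under interval uncertainty with $k=2$. Unless $\mathrm{P}=\mathrm{NP}$, neither of the following can be computed in polynomial time.
\begin{enumerate}
\item[(a)] For a fixed loss $\phi$ and a constant $0<\kappa<\kappa_k(\phi)$, a strategy with $\|R_y(c)\|_\phi\le\kappa\ZD$ for all $c\in\mc{C}$.
\item[(b)] For constants $1\le\alpha\le\beta$ with $1/\alpha+(k-1)/\beta>1$, a strategy such that, for all $c\in\mc{C}$, $\E R_y(c)\le\alpha\ZD$ and $R_y(c)\le\beta\ZD$ with probability one.
\end{enumerate}
\end{thm}
\begin{proof}
In each case we fix positive dyadic rationals $\rho_j$ with sum $1$, and a number $\delta\le\rho_{\min}$ whose inverse is a power of two. Given a formula $\Psi$, we take the least power of two $q$ that satisfies \eqref{params} and makes all $q\rho_j$ integral, and any map $\pi$ with proportions $\rho$. This instance is built in polynomial time. If $\Psi$ is unsatisfiable, every feasible coloring is plain. We show that if $\Psi$ is satisfiable, then no strategy supported on plain colorings has the required guarantee. Testing whether the output contains a coloring that is not plain then decides satisfiability.

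For (a), choose positive $s_j$ with sum $1$ and $\sum_jg(s_j)>\kappa$. We can then choose $\rho$ with $\kappa\rho_j<g(s_j)$ for all $j$, and $\delta$ so small that
\[
(1-\delta)\,g(s_j)/\rho_j>\kappa\,(1+\delta/\rho_{\min}),\qquad j\in[k].
\]
A strategy supported on plain colorings uses some base $j$ with probability at least $s_j$. By Lemma \ref{lem:gap}, $\|R_y(c^j)\|_\phi\ge(1-\delta)g(s_j)/\rho_j>\kappa\ZD$.

For (b), choose $\rho$ with $\rho_1<1/\alpha$ and $\rho_j<1/\beta$ for $j\ge2$. Take $\delta$ so small that
\[
(1-\delta)/\rho_1>\alpha(1+\delta/\rho_{\min}),\qquad(1-\delta)/\rho_j>\beta(1+\delta/\rho_{\min})\quad\text{for }j\ge2.
\]
By Lemma \ref{lem:gap}, a strategy on plain colorings that obeys the cap $\beta\ZD$ can use only base $1$. Its expected regret under $c^1$ then exceeds $\alpha\ZD$.
\end{proof}

Since $Z_\phi\le\ZD$, and $\kappa_k(\phi)=1$ only for the linear loss, Theorems \ref{thm:exp}, \ref{thm:main}, and \ref{thm:hard} give the following.

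\begin{coro}
Assume $\mathrm{P}\ne\mathrm{NP}$. For every loss $\phi$, the infimum of the ratios achievable in polynomial time for all polynomial solvable nominal problems is $\kappa_2(\phi)$ under interval uncertainty and $\kappa_k(\phi)$ under $k$ scenarios. An optimal strategy can be computed in polynomial time for all such problems if and only if $\phi(t)=t$.
\end{coro}

\section{Conclusion}
\label{sec:conc}
The polynomial solvability theorem of Mastin, Jaillet, and Chin is the linear case of a statement about all convex losses. One computation of an optimal strategy for expected regret, followed by a change of probabilities, comes arbitrarily close to the best general ratio for any loss. For moments and for the hybrid problem it meets the best guarantees exactly. The ratio is determined by the problem of choosing one of $k$ items, however many factors the uncertainty set has. This is why intervals behave like two scenarios.

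Our hardness results use a nominal problem built for the purpose. They show that polynomial solvability alone gives no more, but particular problems such as shortest path or spanning tree may admit better ratios relative to $Z_\phi$. Our algorithms treat criteria that can be written as bounds on expected convex losses, and we have not determined the best ratios for general spectral risk measures. Finally, the arguments of Sections \ref{sec:loss} and \ref{sec:mom} apply to any strategy $z$ with a known bound $Z$ on its expected regret, and they make no calls to the nominal solver. Any method that provides such a pair for an NP-hard nominal problem would therefore extend to convex losses with the same additional factor.

\end{document}
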